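# Exact Error Exponents of the Knowledge-Gradient Policy for Correlated Normal Beliefs

Claude

*Autonomous unpublished manuscript*

Frazier, Powell and Dayanik (2009) proved that the knowledge-gradient policy for correlated normal beliefs eventually finds the best alternative. We determine how fast it does so at a fixed truth. Take a nonsingular prior, $M$ alternatives and a common noise variance $\lambda$. After $N$ measurements the error probability is $\exp\{-(\delta^2/(8\lambda)+o(1))N\}$, where $\delta>0$ is the smallest gap between *any* two alternatives, provided the best alternative leads by a large constant times $\delta\log M$. The order of this threshold cannot be improved. When inferior alternatives tie in pairs, the error probability is $\exp\{-(\kappa+o(1))N^{1/3}\}$, and we give $\kappa$ in closed form. We also treat unequal variances, and prove exponential convergence at almost every truth for every prior, singular or not.

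*Key words:* ranking and selection; knowledge gradient; large deviations; sequential design of experiments

---

## 1. Introduction

An experimenter has $N$ noisy measurements to spend on $M$ alternatives and must then select one of them. The knowledge-gradient (KG) policy for this ranking and selection problem spends each measurement as though it were the last. Frazier et al. (2009) derived the policy for a multivariate normal prior. Their Theorem 4 shows that its value, averaged over that prior, approaches the optimal value as $N\to\infty$. The theorem gives no rate, and so does not say how likely a wrong selection is at the truth the experimenter actually faces.

Three examples with unit noise variance illustrate our answer. They hold under every nonsingular prior.

- At the truth $(10,1,0)$, equal allocation errs with probability about $e^{-6.75N}$. A fixed allocation in KG's limiting proportions gives about $e^{-6.98N}$. KG itself errs with probability at least $e^{-N/8-o(N)}$.
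- At the truth $(a,1,0)$, the exponent of KG is exactly $1/8$ for all large $a$. Making the best alternative still better does not change it.
- At the truth $(1,0,0)$, the error probability is $\exp\{-(\tfrac32\pi^{2/3}+o(1))N^{1/3}\}$.

The cause is the same in each case. If the best alternative starts badly and two others then look nearly tied, KG keeps measuring those two. Our main work is to prove that no other course of the policy produces an error with greater probability.

For independent beliefs, the policy goes back to Gupta and Miescke (1996) and Frazier et al. (2008). Bect et al. (2019) extended its consistency to continuous domains, and Wang and Powell (2018) bounded its value under a submodularity assumption. The closest work on rates also assumes independent beliefs. Ryzhov (2016) found the limiting sampling proportions. Yang et al. (2023) used them to obtain the exponent of the *posterior* probability of error, which describes typical runs and differs from the exponent studied here. Li and Gao (2022) bounded the error probability at a fixed truth, but their upper bound contains terms of order $\exp(-cN^{3/4})$ and does not identify an exponent.

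Exact exponents are classical for fixed allocations (Glynn and Juneja, 2004) and much harder to find for adaptive ones. Wang et al. (2023) give general one-sided bounds. Wu and Zhou (2018) solve some simplified two-alternative procedures, and show that adaptive procedures can be slow because they "freeze" an alternative. Our lower bounds on the error probability use that idea. They also use a change of measure to a truth at which the policy neglects an alternative, as in Komiyama et al. (2022) and Li and Wan (2026). The balance that produces $N^{1/3}$ is familiar from trapping problems (Donsker and Varadhan, 1975). To our knowledge, no exact error exponent was known for KG with more than two alternatives, even under independent beliefs.

Section 2 sets out the model. Section 3 defines the policy and states the results. Section 4 shows that the hypothesis of the main theorem holds for most truths under some standard priors. The proofs of the theorems are in the Supplement.

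## 2. Model

Fix $M\ge2$ and a truth $\theta\in\mathbb R^M$, labeled so that $\theta_1\ge\dots\ge\theta_M$. Measurements of alternative $i$ have known variance $\lambda_i=\sigma_i^2$, and $\bar\sigma=\max_i\sigma_i$. We represent the $k$th measurement of $i$ as
$$\theta_i+\sigma_i\big(W_i(k)-W_i(k-1)\big),$$
where $W_1,\dots,W_M$ are independent standard Brownian motions.

The experimenter starts from the prior $\mathcal N(\mu^0,\Sigma^0)$ and holds the posterior $\mathcal N(\mu^n,\Sigma^n)$ at time $n$. At time $N$ the experimenter selects $J\in\arg\max_i\mu^N_i$. We study
$$\mathrm{err}_N(\theta)=\mathbb P_\theta\{\theta_J<\theta_1\}.$$
The expected opportunity cost $\mathbb E_\theta[\theta_1-\theta_J]$ lies between two constant multiples of $\mathrm{err}_N(\theta)$, so it has the same exponents.

We omit the time index when it is clear. The letters $c$ and $C$ denote positive constants that may depend on $\theta$, the prior and the variances, but not on $N$.

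### 2.1. Updating equations

Call the model *regular* if $\Sigma^0$ is positive definite and every $\lambda_i$ is positive. In a regular model, if $i$ has been measured $n_i$ times, we call $t_i=n_i/\sigma_i$ its *effort*. We write $T_i$ for the effort at time $N$, so that $\sum_i\sigma_iT_i=N$.

Put $w_i(t)=W_i(\sigma_it)$, $u=\mu-\theta$, $P=(\Sigma^0)^{-1}$ and $D=\mathrm{diag}(t_i/\sigma_i)$. Bayes' rule gives
$$(P+D)\Sigma=I,\qquad (P+D)u=P(\mu^0-\theta)+\big(w_i(t_i)/\sigma_i\big)_{i\le M}.\tag{1}$$

## 3. Knowledge gradient

Let $\tilde\sigma_i(x)=\Sigma_{ix}/\sqrt{\lambda_x+\Sigma_{xx}}$, with $0/0=0$, and let $Z$ be standard normal. The KG policy measures an alternative $x$ maximizing
$$\nu_x=\mathbb E\big[\max_i(\mu_i+\tilde\sigma_i(x)Z)\big]-\max_i\mu_i .$$
We write $\nu^*=\max_x\nu_x$. Our results hold for any tie-breaking rule.

### 3.1. Bounds on the knowledge gradient

For $a,b\ge0$ let $\psi(a,b)=\mathbb E(bZ-a)^+$. For $b>0$ this equals $bf(-a/b)$, where $f(z)=\varphi(z)+z\Phi(z)$. The function $\psi$ decreases in $a$ and strictly increases in $b$. It satisfies $\psi(a,\varepsilon b)\le\varepsilon\psi(a,b)$ for $0\le\varepsilon\le1$.

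Define
$$b_{ij}=\max_x|\tilde\sigma_i(x)-\tilde\sigma_j(x)|,\qquad v_{ij}=\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}.$$
Let $\ell$ maximize $\mu_i$. Subtracting $\mu_\ell+\tilde\sigma_\ell(x)Z$ inside the maximum that defines $\nu_x$ gives
$$\nu_x\le\sum_{j\ne\ell}\psi\big(\mu_\ell-\mu_j,|\tilde\sigma_j(x)-\tilde\sigma_\ell(x)|\big),\qquad \nu^*\ge\max_{j\ne\ell}\psi(\mu_\ell-\mu_j,b_{j\ell}).\tag{2}$$
Also, $v_{ij}=(\Sigma_{ii}-\Sigma_{ji})+(\Sigma_{jj}-\Sigma_{ij})\le 2b_{ij}\max_x\sqrt{\lambda_x+\Sigma^0_{xx}}$, so
$$b_{ij}\ge c\,v_{ij}.\tag{3}$$

### 3.2. Convergence results

We state and discuss the results here, and prove them in the Supplement. For a regular model, define
$$\Delta=\theta_1-\theta_2,\qquad \delta=\min_{i\ne j}|\theta_i-\theta_j|,\qquad \rho=\min_{i\ne j}\frac{|\theta_i-\theta_j|}{\sigma_i+\sigma_j}.$$
Let $\underline\Gamma$ and $\overline\Gamma$ be the lower and upper limits of $-N^{-1}\log\mathrm{err}_N(\theta)$.

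**Theorem 1.** *There are universal constants $K,c_0>0$ such that the following hold in every regular model with $\delta>0$.*

*(a) If $\Delta\ge K\rho\bar\sigma\log M$ and $\theta_i-\theta_{i+2}\ge4\rho\bar\sigma$ for all $i\le M-2$, then*
$$\lim_{N\to\infty}-\frac1N\log\mathrm{err}_N(\theta)=\frac{\rho^2}{2}=\min_{i\ne j}\frac{(\theta_i-\theta_j)^2}{2(\sigma_i+\sigma_j)^2}.$$

*(b) Without either condition,*
$$\frac{c_0}{\bar\sigma^2}\min\Big\{\delta^2,\frac{\delta\Delta}{\log M}\Big\}\le\underline\Gamma\le\overline\Gamma\le\frac{\rho^2}{2}.$$

*(c) If $M\ge3$, all variances equal $\lambda$, and $\theta_2,\dots,\theta_M$ are equally spaced at distance $\delta$, then $\overline\Gamma\le2\delta\Delta/(\lambda\log M)$.*

With a common variance $\lambda$ we have $\rho\bar\sigma=\delta/2$. The second condition in (a) then holds automatically, and the exponent is $\delta^2/(8\lambda)$. By (c), this formula can fail whenever $\Delta<\delta(\log M)/16$. Thus the threshold in (a) has the right order, and so does the lower bound in (b). Our proof allows $K=10^6$, a value we have not tried to reduce.

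The exponent vanishes as any two alternatives approach each other. The next theorem describes what happens at a tie.

**Theorem 2.** *In a regular model, suppose $\Delta>0$ and $\delta=0$. Let $\theta^\circ$ be the largest value shared by two alternatives, and let $B=\sum_i(\theta_i-\theta^\circ)^+/\sigma_i$. If no three alternatives share a value, then*
$$\lim_{N\to\infty}-N^{-1/3}\log\mathrm{err}_N(\theta)=\kappa:=\tfrac32(\pi B)^{2/3}.$$
*For every other pattern of ties, the lower and upper limits lie in $(0,\kappa]$.*

Neither $\rho$ nor $\kappa$ involves the prior, so no nonsingular correlation structure can improve these exact rates. The last theorem covers singular priors and noise-free measurements as well.

**Theorem 3.** *Let $\Sigma^0$ be positive semidefinite and let all $\lambda_i\ge0$. Suppose $\theta$ lies in the support of the prior, and $\theta_i\ne\theta_j$ whenever $v^0_{ij}>0$. Then $\mathrm{err}_N(\theta)\le Ce^{-cN}$.*

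Almost every truth under the prior satisfies this hypothesis. By dominated convergence, the Bayes value of KG therefore tends to $\mathbb E\max_i\theta_i$, which bounds the value of every policy. Hence Theorem 3 implies Theorem 4 of Frazier et al. (2009).

## 4. Truths drawn from the prior

When there are many alternatives, the closest pair is often far closer than the top two.

**Proposition 4.** *In a regular model with a common variance and $\mu^0=0$, draw $\theta$ from the prior. Let $\mathcal G=\mathbb E\max_i\theta_i$ and $v=\min_{i\ne j}v^0_{ij}$. The hypothesis of Theorem 1(a) fails with probability at most*
$$2\mathcal G\sqrt{\frac{8K\log M}{v(M-1)}}.$$

*Proof.* Here we use the original, unsorted labels. For $\varepsilon>0$, let $\pi_i$ be the probabilities proportional to $e^{\theta_i/\varepsilon}$. Gaussian integration by parts, as in Chatterjee (2005), gives
$$\varepsilon^{-1}\,\mathbb E\sum_{i<j}v^0_{ij}\pi_i\pi_j=\mathbb E\sum_i\theta_i\pi_i\le\mathcal G.$$
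When $\Delta\le\varepsilon$ we have $\sum_{i<j}\pi_i\pi_j\ge(1-\max_i\pi_i)/2\ge1/8$. Hence $\mathbb P\{\Delta\le\varepsilon\}\le8\varepsilon\mathcal G/v$.

Since $\mathbb E\delta\le2\mathcal G/(M-1)$, Markov's inequality gives
$$\mathbb P\{\tfrac12K\delta\log M>\varepsilon\}\le \frac{K\mathcal G\log M}{(M-1)\varepsilon}.$$
Add the two bounds and optimize over $\varepsilon$. □

For independent standard normal values, this bound is $O(M^{-1/2}\log M)$. Frazier et al. (2009) use a squared-exponential covariance on a regular mesh in a fixed $d$-dimensional box. There $\mathcal G$ is bounded and $v$ is of order $M^{-2/d}$. So for $d\ge3$, the exact exponent applies with probability tending to one as the mesh is refined.

## 5. Conclusion

We have replaced the convergence statement for the correlated KG policy by exponential convergence at almost every truth, and found exact constants in two regimes. When the best alternative is well separated, the error exponent is set by the closest pair of alternatives, however poor they are. The exact constants remain open for singular priors, for ties among three or more alternatives, and for distinct values outside the conditions of Theorem 1(a).

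---

# Supplement

## A. Convergence results

Section A.1 reduces the KG rule to a few inequalities. Sections A.2, A.3 and A.4 prove Theorems 1, 2 and 3. The model is regular except in Section A.4. For vectors, $|\cdot|$ is the maximum norm, and $a\wedge b=\min(a,b)$.

### A.1. Measurement decisions

**Lemma A.1.** *At all times:*

*(a) $|u|\le C\big(1+\max_i|w_i(t_i)|/(1+t_i)\big)$ and $|t_iu_i-w_i(t_i)|\le C(1+|u|)$.*

*(b) If $t_x\ge1$, then $\big|\tilde\sigma_i(x)-\mathbf 1_{\{i=x\}}/t_x\big|\le C/(t_x(1+t_i))$.*

*(c) $b_{ij}\ge1/(t_i\wedge t_j+C)$ for $i\ne j$.*

*Proof.* The entries of $\Sigma$ are bounded, and (1) gives
$$(t_i/\sigma_i)\Sigma_{ix}=\mathbf 1_{\{i=x\}}-(P\Sigma)_{ix}.$$
Hence $|\Sigma_{ix}|\le C/(1+t_i)$, and by symmetry $|\Sigma_{ix}|\le C/(1+t_x)$. Together with the second equation in (1), this proves (a). It also shows that $|(P\Sigma)_{ix}|\le C/(1+t_x)$, and substituting this in the display proves (b).

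For (c), put $s=t_i\wedge t_j$. When $s$ is large, (b) gives $b_{ij}\ge1/s-C/s^2\ge1/(s+2C)$. When $s$ is bounded, $\Sigma\succeq(\|P\|I+D)^{-1}$ bounds $v_{ij}$ away from zero, and (3) applies. □

Suppose KG is about to measure $x$. Its *rival* $p$ is a maximizer of $\mu_j$ over $j\ne x$. The *leader* $\ell$ is a member of $\{x,p\}$ with the larger posterior mean. The *gap* is $g=|\mu_x-\mu_p|$, and the *level* is $L=t_xg$. All of these refer to the state just before the measurement.

**Lemma A.2.** *There is $C_0\ge1$ such that every measurement before time $N$ with $t_x\ge2C_0$ satisfies the following.*

*(a) $t_p\ge t_x-2C_0$.*

*(b) $L\le(t_j\wedge t_\ell)(\mu_\ell-\mu_j)+C(|\mu|+\sqrt{\log N})$ for all $j\ne\ell$.*

*(c) $\min_it_i\to\infty$ as $t_x\to\infty$, uniformly over states with $\mu$ in a bounded set.*

*Proof.* Put $G_j=\mu_\ell-\mu_j$. For vectors $d$ with $d_\ell=0$, define $H(d)=\mathbb E\max_j(d_jZ-G_j)$. This function is convex, and $\nu^*=H(d)$ for $d_j=\tilde\sigma_j(x)-\tilde\sigma_\ell(x)$.

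Let $d^0_j=(\mathbf 1_{\{j=x\}}-\mathbf 1_{\{\ell=x\}})/t_x$ and $\varepsilon=C_0/t_x$. If $C_0$ is large, Lemma A.1(b,c) gives $|d_j-d_j^0|\le\varepsilon b_{j\ell}/M$. By (2),
$$H\big((d-d^0)/\varepsilon\big)\le\sum_{j\ne\ell}\psi(G_j,b_{j\ell}/M)\le\nu^*.$$
Convexity now gives $\nu^*\le(1-\varepsilon)H(d^0/(1-\varepsilon))+\varepsilon\nu^*$. Whether or not $x=\ell$, we have $H(d^0/(1-\varepsilon))=\psi(g,1/t)$ with $t=t_x-C_0$. Writing $s_j=t_j\wedge t_\ell+C_0$ and using (2) again, we obtain
$$\psi(G_j,1/s_j)\le\nu^*\le\psi(g,1/t)\qquad(j\ne\ell).\tag{A.1}$$

For (a), let $j$ be the member of $\{x,p\}$ other than $\ell$. Then $G_j=g$, so $s_j\ge t$.

For (b), note that $f(-y)/\varphi(y)=\int_0^\infty ze^{-zy-z^2/2}\,dz$ decreases in $y$. If $tg>s_jG_j$, then (A.1) yields
$$e^{((tg)^2-(s_jG_j)^2)/2}\le\frac{f(-s_jG_j)}{f(-tg)}\le\frac{s_j}{t}\le s_j .$$
So in all cases $tg\le s_jG_j+\sqrt{2\log s_j}$, which implies (b).

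For (c), choose $j$ with $t_j\wedge t_\ell=\min_it_i$, and note that the right side of (A.1) is at most $1/t$. □

The next lemma shows that a high level is compatible with a wrong selection, or with a poor leader, only when the noise is large.

**Lemma A.3.** *Let $\Delta>0$ and $0\le4r\le\Delta$. Suppose that throughout a run*
$$t_i|u_i|\le rt_i+\sqrt{q_it_i}+\zeta\quad\text{for all }i,$$
*and that the last term in Lemma A.2(b) is at most $\zeta$. Put $q=\sum_iq_i$. Every measurement with $t_x\ge2C_0$ satisfies the following.*

*(a) If the run ends in error, then $L\le16q/\Delta+17\zeta$.*

*(b) $4(L-2\zeta)\sum_{a\ne\ell}(\theta_a-\mu_\ell-r)^+\le q$.*

*Proof.* (a) Let $\Delta'=\theta_1-\theta_J\ge\Delta$. For $i\ne j$ and $s=t_i\wedge t_j$,
$$s(|u_i|+|u_j|)\le2rs+\sqrt{2qs}+2\zeta\le\tfrac34s\Delta'+2(q/\Delta+\zeta).$$
At time $N$ we have $|u_1|+|u_J|\ge\Delta'$, so $(T_1\wedge T_J)\Delta'\le8(q/\Delta+\zeta)$.

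At the given measurement, choose $j\in\{1,J\}\setminus\{\ell\}$ with $s=t_j\wedge t_\ell\le T_1\wedge T_J$. Since $\theta_\ell-\theta_j\le\Delta'$,
$$s(\mu_\ell-\mu_j)\le\tfrac74s\Delta'+2(q/\Delta+\zeta)\le16(q/\Delta+\zeta).$$
Now apply Lemma A.2(b).

(b) Suppose $a\ne\ell$ and $y=\theta_a-\mu_\ell-r>0$. Lemma A.2(b) gives $L-\zeta\le t_a(\mu_\ell-\mu_a)$. Therefore $L-2\zeta\le\sqrt{q_at_a}-yt_a\le q_a/(4y)$. Multiply by $4y$ and sum over $a$. □

### A.2. The exponent for distinct values

We first bound the error probability from below. The sampling proportions in the next lemma are those found by Ryzhov (2016) for independent beliefs.

**Lemma A.4.** *Let $\Delta>0$, and let $\theta'$ have a unique best alternative other than $1$. Put $\gamma_i=|\theta'_i-\max_{j\ne i}\theta'_j|$ and $\omega_i=(\sigma_i/\gamma_i)/\sum_j(\sigma_j/\gamma_j)$. Then*
$$\overline\Gamma\le\sum_i\omega_i\frac{(\theta_i'-\theta_i)^2}{2\lambda_i}.$$

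*Proof.* Work under the truth $\theta'$. By Lemma A.1(a) and the strong law, $\mu$ is almost surely bounded. By Lemma A.2(c), all efforts tend to infinity, and so $\mu\to\theta'$.

Apply Lemma A.2(b) at the last measurement of $x$ before time $N$. Take $j=i$ if $i$ is not the best alternative, and take $j$ to be a second-best alternative if it is. This gives $T_x\gamma_x\le T_i\gamma_i+o(N)$ for all $x$ and $i$. Hence $n_i/N\to\omega_i$ almost surely, and $\mathbb P_{\theta'}\{J\ne1\}\to1$.

Lemma 1 of Kaufmann et al. (2016) states that $\sum_i\mathbb E_{\theta'}[n_i](\theta_i'-\theta_i)^2/(2\lambda_i)$ is at least the binary relative entropy between $\mathbb P_{\theta'}(A)$ and $\mathbb P_\theta(A)$, for every event $A$ determined by the run. For $A=\{J\ne1\}$, that entropy is at least $\mathbb P_{\theta'}(A)\log(1/\mathrm{err}_N(\theta))-\log2$. Divide by $N$ and let $N\to\infty$. □

The opposite bound is the main step.

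**Proposition A.5.** *Let $\alpha>0$ and $r=\alpha\bar\sigma$. Suppose that $\Delta\ge4r$ and that, for all $i$,*
$$\theta_i-\theta_{i+1}\ge\alpha(\sigma_i+\sigma_{i+1}),\qquad\theta_i-\theta_{i+2}\ge4r.$$
*Then $\underline\Gamma\ge\alpha^2/(2\Lambda)$, where*
$$\Lambda=\max\Big\{1,\ \tfrac45+1536(1+\log M)\frac r\Delta+64\sqrt{\frac r\Delta}\Big\}.$$

We sketch the argument first. We want the noise to spend energy $\alpha^2$ per measurement on any run that ends in error. An alternative whose final estimate is far from its true value has paid its own share. One whose estimate is accurate was last measured at a low level, so its rival had nearly the same estimate and at least about the same effort. If the rival stops at that effort, the two pay jointly. If it continues, a third alternative must also pass near that estimate, and these detours pay the missing energy.

*Proof.* **Step 1: smoothing.** Divide $[0,N]$ into $m=\lceil N^{1/4}\rceil$ equal intervals. Let $\bar W_i$ interpolate $W_i$ linearly between their endpoints, and let $\bar w_i(t)=\bar W_i(\sigma_it)$. Define
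$$E_i=\frac1{\sigma_i}\int_0^{N/\sigma_i}\bar w_i'(t)^2\,dt,\qquad X_i=\int_0^{N/\sigma_i}\big((|\bar w_i'(t)|-r)^+\big)^2\,dt,$$
and put $E=\sum_iE_i$ and $X=\sum_iX_i\le\bar\sigma E$.

The energy $E$ is chi-square with $Mm$ degrees of freedom, so $\mathbb P\{E\ge aN\}\le e^{-aN/2+o(N)}$ for each $a>0$. By the Brownian bridge tail bound, $\max_i\sup|W_i-\bar W_i|\le N^{0.9}$ except with probability $2Mm\exp(-2N^{1.05})$. It therefore suffices to prove
$$\alpha^2N\le\Lambda E+o(N)\tag{A.2}$$
for runs that end in error, obey this uniform bound, and have $E\le\alpha^2N$. All error terms below are uniform over such runs.

Cauchy–Schwarz gives $|\bar w_i(t)-\bar w_i(t')|\le C\sqrt{N|t-t'|}$. By Lemma A.1(a), $|u|=O(N^{0.9})$ and $t_iu_i=\bar w_i(t_i)+O(N^{0.9})$. Consequently,
$$\mu_i=\theta_i+\bar w_i(t_i)/t_i+o(1)\quad\text{whenever }t_i\ge N^{0.95}/2.\tag{A.3}$$
In this range, $\mu_i$ changes by $o(1)$ over any period in which $t_i$ changes by $O(1)$. Also $|\bar w_i(t)|\le rt+\sqrt{X_it}$, so Lemma A.3 applies with $q_i=X_i$ and $\zeta=o(N)$.

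**Step 2: surpluses.** Define $S_i=E_i-X_i/\bar\sigma-\alpha^2\sigma_iT_i$. For $a\in[0,\alpha]$ and real $y$,
$$y^2/\sigma_i\ge2a|y|-a^2\sigma_i+\big((|y|-r)^+\big)^2/\bar\sigma.$$
Integrate this with $y=\bar w_i'$. First take $a=0$ throughout, and then take $a=\alpha$ on $[0,T_i]$ and $a=0$ afterward. The results are
$$S_i\ge-\alpha rT_i,\qquad S_i\ge2\alpha T_i\big(|u_i^N|-\alpha\sigma_i\big)-o(N).\tag{A.4}$$

The intervals $I_i=(\theta_i-\alpha\sigma_i,\theta_i+\alpha\sigma_i)$ are disjoint. Call $k$ *deficient* if $T_k\ge N^{0.95}$ and $\mu_k^N\in I_k$. By (A.4), every other alternative has $S_i\ge-o(N)$.

**Step 3: gaps near a deficient alternative.** Put
$$\beta_k=\frac{384}{k\Delta}+\min\Big\{\frac{16}\Delta,\frac4{rk^2}\Big\}.$$
Comparison with integrals gives $r\sum_k\beta_k\le384(1+\log M)r/\Delta+16\sqrt{r/\Delta}$.

Let $k$ be deficient. We claim that every measurement with $t_x\ge T_k-1/\sigma_k$ and $\mu_x\le\theta_k+3r$ satisfies
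$$T_k\min(r,g)\le\beta_kX+o(N).\tag{A.5}$$
The left side is at most $L\min(1,r/g)+O(1)$. Lemma A.3(a) gives $L\le16X/\Delta+o(N)$, which proves the claim if $k<24$ or $g\ge rk/2$.

In the remaining case, $\mu_\ell\le\theta_k+r(3+k/2)$. For each $a\le k/2$ we have $\theta_a-\theta_k\ge r(k-2)$, and hence
$$\theta_a-\mu_\ell-r\ge r(k/2-6)\ge rk/4.$$
At least $k/4$ of these indices differ from $\ell$. Lemma A.3(b) then gives the further bound $L\le4X/(rk^2)+o(N)$, and the claim follows.

**Step 4: the last measurement of a deficient alternative.** Let $p$ and $g$ be the rival and gap at the last measurement of a deficient $k$. At that time $\mu_k=\mu_k^N+o(1)$, so (A.5) applies. Also $t_p\ge T_k-O(1)$ by Lemma A.2(a). There are three cases.

*Case 1: $g\ge r$.* By (A.4) and (A.5), $S_k\ge-\alpha\beta_kX-o(N)$.

*Case 2: $g<r$ and $T_p\le T_k+2C_0+1/\sigma_p$.* Both $t_p$ and $T_p$ equal $T_k+O(1)$, so $|\mu_k^N-\mu_p^N|\le g+o(1)$.

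If $\mu_p^N\notin I_k$, then $\alpha\sigma_k-|u_k^N|\le g+o(1)$, and hence $S_k\ge-2\alpha\beta_kX-o(N)$.

If $\mu_p^N\in I_k$, we pair $p$ with $k$. Because the intervals are disjoint, $p$ is not deficient and is paired with no other alternative. Moreover $|u_k^N|+|u_p^N|\ge\alpha(\sigma_k+\sigma_p)-g-o(1)$, so
$$S_k+S_p\ge-2\alpha\beta_kX-o(N).$$

*Case 3: $g<r$ and $T_p>T_k+2C_0+1/\sigma_p$.* Some measurements of $p$ are made at efforts above $T_k+2C_0$. Choose the one whose effort is closest to $t_p$. The two efforts differ by $O(1)$, so at the chosen measurement $|\mu_p-\mu_k^N|\le g+o(1)$. Thus (A.5) applies to its gap $g'$. By Lemma A.2(a), its rival $p'$ has effort above $T_k$, so $p'\notin\{k,p\}$.

If $g'\ge r$, the bound of Case 1 holds. Otherwise call $k$ *visited*, with *visitors* $p$ and $p'$. By (A.3) and (A.5), each visitor $j$ has an effort $s_{jk}>T_k$ at which
$$T_k\Big|\theta_j+\frac{\bar w_j(s_{jk})}{s_{jk}}-\mu_k^N\Big|\le T_k(g+g')+o(N)\le2\beta_kX+o(N).\tag{A.6}$$

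**Step 5: the energy of the visits.** If a visited $k$ has a visitor $j$ with $|k-j|\ge2$, assign $k$ to one such visitor. Otherwise its visitors are $k-1$ and $k+1$, and we assign it to both.

Fix $j$, and consider the alternatives $k<j$ assigned to it. Define
$$F=(\bar w_j'-r)^+,\qquad\chi_k=\frac{rT_k}{2s_{jk}}\mathbf 1_{[0,s_{jk}]}.$$
Since $\mu_k^N>\theta_j$, (A.6) gives
$$2\int F\chi_k\ge rT_k\big(|\mu_k^N-\theta_j|-r\big)-2r\beta_kX-o(N).$$
We also have $\int\chi_k\chi_{k'}\le r^2(T_k\wedge T_{k'})/4$. Charging each such product to the index farther from $j$ shows that
$$\int\Big(\sum_k\chi_k\Big)^2\le\frac{r^2}4\sum_k(2|k-j|-1)T_k.$$
Now use $\int F^2\ge2\int F\chi-\int\chi^2$ with $\chi=\sum_k\chi_k$. Treat the assigned $k>j$ in the same way, with $F=(-\bar w_j'-r)^+$. The two integrals of $F^2$ add up to $X_j$. Summing over all assigned pairs gives
$$X\ge\sum_{(j,k)}\Big[rT_k\Big(|\mu_k^N-\theta_j|-r-\frac{r(2|k-j|-1)}4\Big)-2r\beta_kX\Big]-o(N).$$

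Suppose $n=|k-j|\ge2$. If $n$ is even, then $|\mu_k^N-\theta_j|\ge(2n-1)r$. If $n$ is odd, the true value of the neighbor of $k$ in the direction of $j$ lies between $\mu_k^N$ and $\theta_j$, so $|\mu_k^N-\theta_j|\ge2(n-1)r$. Both bounds are at least $(n+1)r$. The inner parenthesis is therefore at least $r(n/2+1/4)\ge5r/4$.

If instead $k$ is assigned to both neighbors, its two parentheses add up to at least $4r-5r/2=3r/2$. It follows that
$$X\ge\sum_{k\text{ visited}}\big(\tfrac54r^2T_k-4r\beta_kX\big)-o(N).$$
By the first bound in (A.4),
$$\sum_{k\text{ visited}}S_k\ge-\frac{4X}{5\bar\sigma}-4\alpha X\sum_{k\text{ visited}}\beta_k-o(N).$$

**Step 6: summation.** Steps 2, 4 and 5 account for every surplus once, and give
$$E-\frac X{\bar\sigma}-\alpha^2N=\sum_iS_i\ge-\frac{4X}{5\bar\sigma}-4\alpha X\sum_k\beta_k-o(N).$$
Thus $\alpha^2N\le E+(4r\sum_k\beta_k-\tfrac15)X/\bar\sigma+o(N)$. Since $0\le X/\bar\sigma\le E$, this proves (A.2). □

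*Proof of Theorem 1.* Let $i<j$ attain the minimum defining $\rho$, and put $y=\theta_i-\rho\sigma_i=\theta_j+\rho\sigma_j$. Apply Lemma A.4 with $\theta'_j=y+\varepsilon$, $\theta_i'=y$, and all other coordinates equal to $y-1$. As $\varepsilon\downarrow0$ we have $\omega_i+\omega_j\to1$, so $\overline\Gamma\le\rho^2/2$.

For (a), take $\alpha=\rho$ in Proposition A.5. With $K=10^6$, its hypotheses hold and $\Lambda=1$.

For (b), take $\alpha=\delta/(4\bar\sigma)$. The hypotheses then always hold, and $\Lambda$ is at most a universal multiple of $1+\delta(\log M)/\Delta$.

For (c), apply Lemma A.4 with $\theta_1'=\theta_2-\Delta$ and the other coordinates unchanged. Then $\gamma_1=\Delta$, $\gamma_2=\delta$, and $\gamma_k=(k-2)\delta$ for $k\ge3$. Hence $\omega_1\le\delta/(\Delta\log M)$, and $\overline\Gamma\le2\omega_1\Delta^2/\lambda$. □

### A.3. The constant under ties

Write $h=N^{1/3}$. Keeping a tied pair at level below $zh$ has probability about $e^{-\pi^2h/(8z^2)}$. Hiding all better alternatives at that level has probability about $e^{-2Bzh}$. Theorem 2 says that the best compromise gives the exact rate, since
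$$\min_{z>0}\Big(2Bz+\frac{\pi^2}{8z^2}\Big)=\kappa.$$

We use four known facts about a standard Brownian motion $W$.

1. For $d,y>0$, $\mathbb P\{\sup_t(W(t)-dt)\ge y\}=e^{-2dy}$.
2. The probability of staying in $[-b,b]$ for a time $T$ is at most $Ce^{-\pi^2T/(8b^2)}$ from any starting point. From $0$, it is at least $ce^{-\pi^2T/(8b^2)}$.
3. Adding a drift $d$ multiplies the probability of a symmetric set of paths on $[0,T]$ by at least $e^{-d^2T/2}$. This follows from the Cameron–Martin formula and Jensen's inequality.
4. Under a centered Gaussian law, closed symmetric convex sets satisfy $\mathbb P(A\cap A')\ge\mathbb P(A)\mathbb P(A')$ (Royen, 2014). This extends to the path events below by finite-dimensional approximation.

Let $\mathcal M_i$ be the event that $|W_i(s)-W_i(s')|\le N^{1/4}$ whenever $s,s'\le2N$ and $|s-s'|\le1$. Its complement has probability at most $CNe^{-c\sqrt N}$.

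*Proof of Theorem 2.* **Upper bound on the error probability.** Fix $A>0$. Outside an event of probability at most $e^{-Ah/2+o(h)}$, every $\mathcal M_i$ holds and $W_i(n)^2\le Ahn$ for all $i$ and all integers $n\le N$. Consider such a run that ends in error.

Lemma A.1(a) gives $|u|=O(N^{1/6})$. Hence Lemma A.3 applies with $r=0$, $q_i=A\sigma_ih$ and $\zeta=O(N^{1/6})$, and it gives $L=O(h)$.

Call a measurement *late* if $t_x\ge\sqrt N$. By Lemma A.2(a), at a late measurement $u_x$, $u_p$ and $g=L/t_x$ are all $o(1)$. So for large $N$ we have $\theta_x=\theta_p$ and $\mu_\ell\le\theta^\circ+o(1)$.

Fix a small $\eta>0$. Let $z$ be the least positive multiple of $\eta$ such that all late levels are at most $zh$. It takes boundedly many values. The run must satisfy two sets of constraints.

First, apply Lemma A.2(b) at the highest late level. For each $a$ with $\theta_a>\theta^\circ$, it gives
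$$\sup_t\big[-w_a(t)-(\theta_a-\theta^\circ-\eta)t\big]\ge(z-2\eta)h.$$
By fact 1, these events have joint probability at most $e^{-2B_\eta(z-2\eta)h}$, where $B_\eta=\sum_a(\theta_a-\theta^\circ-\eta)^+/\sigma_a$.

Second, let $\mathcal C$ be a maximal class of two or more tied alternatives. Put $T_{\mathcal C}=\max_{i\in\mathcal C}T_i$ and $\sigma_{\mathcal C}=\sum_{i\in\mathcal C}\sigma_i$. For $s\in[2\sqrt N,T_{\mathcal C})$, consider the first measurement that raises an effort in $\mathcal C$ above $s$. It is late, so its rival belongs to $\mathcal C$. By Lemma A.2(a), both efforts lie in $[s-C,s]$. Lemma A.1(a) and the events $\mathcal M_i$ then give
$$\min_{i\ne j\in\mathcal C}|w_i(s)-w_j(s)|\le b:=(z+\eta)h\qquad\text{for all }s\in[2\sqrt N,T_{\mathcal C}).$$
For fixed $z$ and $T_{\mathcal C}$, this event has probability at most $C\exp\{-a_*\sigma_{\mathcal C}(T_{\mathcal C}-2\sqrt N)/b^2\}$. For a class of size two, fact 2 allows $a_*=\pi^2/8$. For a larger class some fixed $a_*>0$ works: at times spaced a large multiple of $b^2$ apart, the constraint has conditional probability at most $1/2$.

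Untied alternatives have no late measurements, so $\sum_{\mathcal C}\sigma_{\mathcal C}T_{\mathcal C}\ge N-O(\sqrt N)$. The constraints above involve disjoint sets of Brownian motions, and the $T_{\mathcal C}$ take polynomially many values. A union bound gives
$$\liminf_N-h^{-1}\log\mathrm{err}_N\ge\min\Big\{\frac A2,\ \inf_{z>0}\Big[2B_\eta(z-2\eta)+\frac{a_*}{(z+\eta)^2}\Big]\Big\}.$$
Let $A\to\infty$ and $\eta\to0$. The limit is positive, and it equals $\kappa$ when every class has size two.

**Lower bound on the error probability.** Choose $i\ne j$ with $\theta_i=\theta_j=\theta^\circ$, and fix $z,\eta>0$. For $a\notin\{i,j\}$, let $d_a=|\theta_a-\theta^\circ|$ if this is positive, and $d_a=\eta$ otherwise. Define
$$\theta_a'=\theta^\circ-d_a,\qquad\tau_a=(1+\eta)zh/d_a,\qquad\theta_i'=\theta_j'=\theta^\circ.$$
Choose $\varepsilon>0$ small in terms of $\eta$ and the $d_a$, and then choose $R$ large. Neither depends on $N$. Consider the event on which:

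- $|w_a(t)+(\theta_a-\theta_a')t|\le R+\varepsilon t$ for all $t\le\tau_a$ and $a\notin\{i,j\}$;
- $\mathcal M_i$ and $\mathcal M_j$ hold, and $|w_i(t)|,|w_j(t)|\le R+\varepsilon t$ for all $t$;
- $|w_i(t)-w_j(t)|\le zh$ for all $t\le N/(\sigma_i+\sigma_j)$.

Apply fact 3 to the first condition, and facts 2 and 4 to the other two. The event has probability at least
$$c\exp\Big\{-h\Big[(1+\eta)z\big(2B+O(\eta)\big)+\frac{\pi^2}{8z^2}\Big]\Big\}.\tag{A.7}$$
We show that it forces an error for large $N$.

Suppose some measurement raises an effort $t_a$ above $\tau_a$, and consider the first one. Up to then, Lemma A.1(a) bounds $\mu$ independently of $N$. By Lemma A.2(c), all efforts are then large, so $|\mu-\theta'|\le2\varepsilon$. The leader is therefore $i$ or $j$, and
$$L\ge(\tau_a-1/\sigma_a)(d_a-4\varepsilon)\ge(1+\eta/2)zh.$$

On the other hand, Lemma A.2(b) gives $L\le s|\mu_i-\mu_j|+o(h)$, where $s=t_i\wedge t_j$. Put $C_1=2C_0+\max_k1/\sigma_k$. If $|t_i-t_j|\le C_1$, then
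$$s|\mu_i-\mu_j|=|w_i(s)-w_j(s)|+o(h)\le zh+o(h).$$
Otherwise, say $t_i>t_j+C_1$. By Lemma A.2(a), the rival at the latest measurement of $i$ was not $j$, and so $t_i\le\max_k\tau_k+C_1$. Then $s|\mu_i-\mu_j|\le4\varepsilon(\max_k\tau_k+C_1)\le zh$. Both cases contradict the lower bound on $L$.

Hence $t_a\le\tau_a$ throughout the run, and $\mu$ stays bounded. Lemma A.2(c) makes all final efforts large, so $|\mu^N-\theta'|\le2\varepsilon$ and $J\in\{i,j\}$. This is an error. Letting $\eta\to0$ in (A.7) and minimizing over $z$ completes the proof. □

### A.4. Arbitrary priors

For a singular prior, the efforts no longer determine the measurement decisions in the manner of Lemma A.2. We work instead with the variances $v_{ij}$. Some pair must be responsible for a fixed fraction of the decisions. Its variance becomes small, which makes $\nu^*$ small, and this in turn forces all the $v_{ij}$ to be small.

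*Proof of Theorem 3.* We may assume the $\theta_i$ are not all equal. Let $\delta_0$ be their smallest positive difference, and write $\theta=\mu^0+(\Sigma^0)^{1/2}\xi$.

For a fixed vector of measurement counts, $u_i-u_j$ is linear in $\xi$ and the noise. It would have variance $v_{ij}$ if $\xi$ were standard normal. For fixed $\xi$, it is therefore normal with variance at most $v_{ij}$ and mean at most $\|\xi\|_2\sqrt{v_{ij}}$ in absolute value.

Fix $\varepsilon\in(0,1]$. A union bound over the at most $(N+1)^M$ count vectors shows that, except with probability $e^{-\varepsilon N/2+o(N)}$,
$$|u_i-u_j|\le\sqrt{\varepsilon Nv_{ij}}\quad\text{for all }i,j\text{ and all times up to }N.\tag{A.8}$$
We show that (A.8) excludes an error when $\varepsilon$ is small and $N$ is large. The constants below do not depend on $\varepsilon$.

If $\nu^*=0$ at some time, then (2) and (3) make every $v_{ij}$ vanish, and there is no error. Otherwise, (2) provides at each measurement an $i\ne\ell$ such that
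$$\psi(\mu_\ell-\mu_i,d)\ge\nu^*/M\ge\psi(\mu_\ell-\mu_i,b_{i\ell}/M),\qquad d=|\tilde\sigma_i(x)-\tilde\sigma_\ell(x)|>0.$$
Charge the measurement to the pair $\{i,\ell\}$. By (3), $d\ge b_{i\ell}/M\ge cv_{i\ell}$. The measurement lowers $v_{i\ell}$ by $d^2$, so it raises $1/v_{i\ell}$ by at least $c^2$.

Some pair is charged at least $N/M^2$ times. After half of these charges, its variance is at most $C/N$. The values of $d^2$ over the other half therefore sum to at most $C/N$. So at some charged measurement, both $v_{i\ell}\le C/N$ and $d\le C/N$.

This pair has positive prior variance, so $|\theta_i-\theta_\ell|\ge\delta_0$. For small $\varepsilon$, (A.8) gives $\mu_\ell-\mu_i\ge\delta_0/2$. At that time, for every $j\ne\ell$,
$$\psi(\mu_\ell-\mu_j,cv_{j\ell})\le\nu^*\le M\psi(\delta_0/2,d)\le\psi(\delta_0/2,C/N).$$
Since $\psi(a,b)=bf(-a/b)$, either $cv_{j\ell}\le C/N$ or $(\mu_\ell-\mu_j)/(cv_{j\ell})\ge\delta_0N/(2C)$. In both cases (A.8) yields
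$$Nv_{j\ell}\le C(1+\mu_\ell-\mu_j)\le C\big(1+\theta_1-\theta_M+\sqrt{Nv_{j\ell}}\big).$$
Thus $v_{jk}\le C/N$ for all $j,k$, and this persists to time $N$ because variances do not increase. By (A.8), all final differences $|u_j-u_k|$ are at most $\sqrt{C\varepsilon}$. For small $\varepsilon$ this is less than $\delta_0$, so the selection is correct. □
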